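# Optimal Rates of Evidence for True Null Hypotheses from Replicated *z* and χ² Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much evidence for a true null hypothesis a Bayes factor can extract from $S$ replicated $z$ or $\chi^2$ statistics with common sample size $n$. The Bayes factor must retain, up to a specified loss, the expected evidence that the product of moment-prior Bayes factors attains under its own alternative hypothesis. Under the null hypothesis, that product has expected log Bayes factor of order $\log n$ per experiment. As $S\to\infty$ with loss $o(S)$, no hierarchical prior improves on it. The optimum over exchangeable priors equals an entropic optimal transport cost, which is of order $n$. Non-exchangeable priors do strictly better unless the reference prior is normal, but they gain only $O(n^{-1/2})$ for moment priors of order $r\ge1$. For a fixed loss, we find the optimum to first order as $n\to\infty$, uniformly in $S$. Evidence proportional to $nS$ is then possible exactly when $S$ is at least of order $\log n$.

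## 1 Introduction

Datta, Shudde and Johnson (2025) (hereafter D25) obtained closed-form Bayes factors from test statistics and moment priors of order $r$, building on Johnson and Rossell (2010) and Johnson, Pramanik and Shudde (2023). Under a true null hypothesis, their Bayes factor for a $\chi^2_k$ statistic is $O_p(n^{-r-k/2})$, with $k=1$ for a $z$ statistic. Datta, Guha, Shudde and Johnson (2025) improved this to $O_p(e^{-c\sqrt n})$ with inverse-moment priors. Both articles combine replicated experiments by multiplying Bayes factors, which treats the effects as independent draws from the prior.

Evidence for the null hypothesis can always be increased by moving the alternative away from it, at a cost when the original alternative is true. This article finds how far the rates can be improved when that cost is constrained. We allow any joint prior on the non-centrality parameters, prove lower bounds on the resulting Bayes factors, and construct priors that meet those bounds exactly or asymptotically.

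Several ingredients come from earlier work.

- Priors that vanish near the null value appear in Verdinelli and Wasserman (1996).
- Entropic transport costs describe sums over permutations in Mukherjee (2016), and are linked to mixture likelihoods by Rigollet and Weed (2018).
- Han and Niles-Weed (2024) and Liang and Han (2025) show that permutation mixtures are close to their i.i.d. counterparts. Our question is how far from the null distribution any mixture close to the i.i.d. one can be.
- Our non-exchangeable construction uses the soft-covering idea of Wyner (1975) and the factorization argument of Douglas (1966).

## 2 Joint priors and optimal convergence rates

We use the following notation.

- $\gamma=N_k(0,\mathbf I)$, and $\nu^S$ is the $S$-fold product of a distribution $\nu$.
- $D(\cdot\|\cdot)$ is Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ is mutual information.
- $W_2$ is the quadratic Wasserstein distance.
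- $\mathcal J(\pi)=\int|\nabla\log\pi|^2d\pi$ if $\pi$ has a continuously differentiable density, and $\mathcal J(\pi)=\infty$ otherwise.

Experiment $i$ yields $Y_i\sim N_k(\theta_i,\mathbf I)$, independently given $\theta=(\theta_1,\dots,\theta_S)$. The null hypothesis is $\theta=0$. A joint prior $\Pi$ has marginal distribution $M_\Pi=\Pi*\gamma^S$ and Bayes factor
$$B_\Pi(y)=\int e^{\theta\cdot y-|\theta|^2/2}\,\Pi(d\theta).$$

For $z$ tests, $k=1$. For $\chi^2_k$ tests, the statistics are $|Y_i|^2$ and the non-centrality parameters are $|\theta_i|^2$. Giving the $\theta_i$ independent uniform directions makes $B_\Pi$ the Bayes factor based on those statistics. Our bounds hold for all $\Pi$, and our constructions have independent uniform directions whenever the reference prior is rotation invariant. The results therefore apply to both tests.

Let $\pi$ be the reference prior for one experiment, and put $M=\pi*\gamma$. The *moment priors* of D25 correspond to
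$$\pi(dx)\propto |x|^{2r}e^{-|x|^2/(2\tau^2)}dx,\qquad r\ge0,$$
restricted to $x>0$ for one-sided tests. Here $\tau^2$ is proportional to $n$, and we write $a=r+k/2$. Our first two theorems need only the following condition.

**Condition C.** The prior $\pi$ has a density and a finite fourth moment. Either it is rotation invariant, or $k=1$ and it is concentrated on $(0,\infty)$.

This also covers inverse-moment priors with shape $\nu>4$, including the default $\nu=9$ of Datta, Guha, Shudde and Johnson (2025).

Define the *null evidence* and the *loss* of $\Pi$ by
$$\mathcal E(\Pi)=-E_{\gamma^S}\log B_\Pi=D(\gamma^S\|M_\Pi),\qquad
\mathcal L(\Pi)=E_{M^S}\log\frac{B_{\pi^S}}{B_\Pi}=D(M^S\|M_\Pi).$$
Since $E_{\gamma^S}(\log B_\Pi)_+\le1$, a null rate $B_\Pi=O_p(e^{-b})$ with $b\to\infty$ forces $\mathcal E(\Pi)\ge(1-o(1))b$. Upper bounds on $\mathcal E$ thus limit convergence rates in the sense of D25.

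Call a sequence $(\Pi_S)$ *lossless* if $\mathcal L(\Pi_S)=o(S)$, with $\pi$ fixed. Let $\rho_{\rm all}$ be the supremum of $\limsup_S\mathcal E(\Pi_S)/S$ over lossless sequences. Define $\rho_{\rm exch}$ likewise for priors invariant under permutations of the $S$ experiments. Define $\rho_{\rm hier}$ likewise for hierarchical priors $\Pi_S=\int\nu^S\mu_S(d\nu)$, with arbitrary hyperpriors $\mu_S$. Finally, define the entropic transport cost
$$T(\pi)=\min\left\{\tfrac12E|X|^2-E(X\cdot Z)+I(X;Z):\ X\sim\pi,\ Z\sim\gamma\right\}.\tag{1}$$

Table 1 collects the results for moment priors. Proofs are in the Supplemental Material.

**Table 1.** Largest attainable null evidence. The orders in $\tau$ refer to $\tau\to\infty$, the constant $\kappa>0$ does not depend on $\tau$, and $\alpha=aS$.

| Joint priors | Loss | Limit | Null evidence |
|---|---|---|---|
| Hierarchical, including D25 | $o(S)$ | $S\to\infty$ | $a\log\tau^2+O(1)$ per experiment |
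| Exchangeable | $o(S)$ | $S\to\infty$ | $T(\pi)=a\tau^2-\kappa\tau+O(\log\tau)$ per experiment |
| All, with $r\ge1$ | $o(S)$ | $S\to\infty$ | in $\left(T(\pi),\,T(\pi)+\frac{3(k+1)}{2\tau}\right]$ per experiment |
| All | $\le\delta$ | $\tau\to\infty$, $S$ fixed | $\sim\{(2\alpha+1)\Gamma(\alpha+2)\,\delta\,\tau^{2\alpha}\}^{1/(\alpha+1)}$ in total |

**Theorem 1.** *Assume Condition C.*

*(a) $\rho_{\rm hier}=D(\gamma\|M)$, the value attained by the product prior.*

*(b) $\rho_{\rm exch}=T(\pi)$. This value is attained by exchangeable priors with $\mathcal L(\Pi_S)\to0$ and $\|\Pi_S-\pi^S\|_{TV}\to0$. It is also attained by a lossless exchangeable sequence under which every $\theta_i$ has distribution exactly $\pi$.*

The gap between (a) and (b) has a simple explanation. The product of moment priors accounts for null data by making all $S$ effects small at once, which costs only about $a\log\tau^2$ per experiment. Such configurations have negligible prior probability and can be removed. The effects must then keep the empirical distribution $\pi$, and (1) is the cheapest way to pair them with null statistics.

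Although the problem is symmetric in the experiments, its solution generally is not.

**Theorem 2.** *Assume Condition C.*

*(a) $T(\pi)\le\rho_{\rm all}\le T(\pi)+\min\{k,\ \tfrac32\sqrt{k\mathcal J(\pi)}\}$.*

*(b) $\rho_{\rm all}=T(\pi)$ if and only if $\pi$ is normal. For every other $\pi$, a rate above $T(\pi)$ is attained with $\mathcal L(\Pi_S)\to0$.*

The last theorem treats any number of experiments. For a moment prior, let
$$\Delta(R)=\tfrac12E_{\pi^S}(R-|\theta|)_+^2,$$
and let $R_\delta$ solve $\Delta(R_\delta)=\delta$. Put $\mathcal E^*(\delta)=\sup\{\mathcal E(\Pi):\mathcal L(\Pi)\le\delta\}$, where $\Pi$ may depend on $\tau$ and $S$.

**Theorem 3.** *Let $\pi$ be a moment prior, and fix $k$, $r$ and $\delta>0$. As $\tau\to\infty$, $\mathcal E^*(\delta)\sim R_\delta^2/2$ uniformly in $S\ge1$. With $\alpha=aS$, the following hold.*

*(a) If $S$ is fixed, then $\mathcal E^*(\delta)\sim\{(2\alpha+1)\Gamma(\alpha+2)\,\delta\,\tau^{2\alpha}\}^{1/(\alpha+1)}$.*

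*(b) If $\alpha/\log\tau^2\to\beta\in[0,\infty]$, then $\mathcal E^*(\delta)/(\alpha\tau^2)\to x_\beta$. Here $x_0=0$, $x_\infty=1$, and otherwise $x_\beta\in(0,1)$ solves $x-1-\log x=1/\beta$.*

For one $z$ test with $r=1$, the optimal null evidence is thus of order $n^{3/5}$. It is of order $nS$ exactly when $S$ is at least of order $\log n$.

## 3 Selection of joint priors

We next describe the priors that attain these rates. Write $\ell(x,z)=x\cdot z-|x|^2/2$. The minimizer $Q$ of (1) has the form
$$Q(dx,dz)=e^{\ell(x,z)+g(x)+f(z)}\,\pi(dx)\gamma(dz),\qquad \int g\,d\pi=0.\tag{2}$$

**Conditioned prior.** Condition $\pi^S$ on
$$A=\Big\{\sum_i g(\theta_i)\ge-S^{3/4}\Big\}.$$
This attains $T(\pi)$ with loss $O(Se^{-c\sqrt S})$ for some $c>0$.

These losses are summable. If experiments arrive sequentially, one can use the conditioned prior on independent blocks of sizes $j_0,j_0+1,\dots$. An incomplete block has nonnegative null evidence, and its loss is at most that of the complete block. For large $j_0$, this gives a single prior with rate at least $T(\pi)$ and arbitrarily small loss at every $S$.

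**Stratified prior.** Let $m=\lfloor\sqrt S\rfloor$, and write $S=S_1+\dots+S_m$ with parts differing by at most one. Divide the range of $|X|$, for $X\sim\pi$, into consecutive intervals of probabilities $S_j/S$. Condition $\pi^S$ on the event $A'$ that exactly $S_j$ of the $|\theta_i|$ lie in interval $j$, for each $j$.

This prior also attains $T(\pi)$, and it leaves every single-experiment Bayes factor unchanged. For moment priors, it does not depend on $n$ on the scale of standardized effects.

**Displaced prior.** Draw $\theta\sim\pi^S$ and replace it by $\theta\max(1,R/|\theta|)$. For all $S$ and $\tau$,
$$\mathcal L\le\Delta(R),\qquad \mathcal E\ge R^2/2-R\sqrt{kS}.\tag{3}$$
Taking $R=R_\delta$ attains the rate in Theorem 3.

The priors in Theorem 2(b) use a random list of sign patterns, and are defined in its proof.

## 4 Examples

First take $\pi=N(0,\tau^2)$, and let $c\in(0,1)$ solve $c^2\tau^2+c=1$. Under $Q$, $Z\mid X\sim N(cX,c)$, so
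$$T(\pi)=\tau^2/2-c\tau^2-\tfrac12\log c.$$
For $\tau^2=12$ we have $c=1/4$. The product prior gives null evidence $\frac12(\log13-12/13)\approx0.82$ per experiment. The conditioned prior gives $3+\log2\approx3.69$ in the limit, and no lossless sequence gives more.

Next consider 20 sites, the number in the Stroop analysis of D25. Suppose each reports a two-sided $z$ statistic. Take $r=1$ and prior modes at standardized effects $\pm0.5$, so that $\tau^2=n/8$. With $q=\tau^2/(1+\tau^2)$, each site has Bayes factor $(1+\tau^2)^{-3/2}(1+qz^2)e^{qz^2/2}$. Hence
$$\mathcal E(\pi^{20})\le30\log(1+\tau^2)-10q.$$

Here $|\theta|/\tau\sim\chi_{60}$, and Chernoff's bound gives $P(\chi_{60}\le\sqrt{60}-t)\le e^{-t^2}$. Integrating gives $\Delta(R)\le\tau^2e^{-t^2}/(4t^2)$ for $t=\sqrt{60}-R/\tau>0$. Table 2 then follows from (3).

**Table 2.** Null evidence from 20 sites, in natural logarithms.

| $n$ | Product prior | Displaced prior | $R$ | Loss |
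|---|---|---|---|---|
| 100 | $<69$ | $>110$ | 20 | $<0.01$ |
| 1000 | $<136$ | $>1420$ | 58 | $<0.01$ |

## 5 Discussion

With many replications, the polynomial null rate of D25 results from prior independence across experiments. Placing hyperpriors on $r$ and $\tau$, or on the entire distribution of effects, cannot improve it without a loss proportional to $S$. Conditioning on one event of prior probability close to one raises the evidence per experiment from order $\log n$ to order $n$. The leading term of the optimum is half the prior second moment. With that moment fixed, the order $r$ affects only smaller terms.

These gains have a price that $\mathcal L$ does not display. The loss is an average under the reference alternative, so the modified priors can perform worse when all effects are much smaller than that alternative predicts. They also give up the closed forms of D25.

We have not treated $t$ or $F$ statistics or unequal sample sizes. For non-normal $\pi$, the exact value of $\rho_{\rm all}$ within the interval of Theorem 2(a) remains open.

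## References

Ambrosio, L., Gigli, N., Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Datta, S., Guha, R., Shudde, R., Johnson, V. E. (2025). On Bayes factor functions. arXiv:2506.16674.

Datta, S., Shudde, R., Johnson, V. E. (2025). Bayes factors based on test statistics and non-local moment prior densities. *Statist. Probab. Lett.*; arXiv:2310.16213.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.* 17.

Han, Y., Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Hauray, M., Mischler, S. (2014). On Kac's chaos and related problems. *J. Funct. Anal.* 266.

Johnson, V. E., Pramanik, S., Shudde, R. (2023). Bayes factor functions for reporting outcomes of hypothesis tests. *Proc. Natl. Acad. Sci.* 120.

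Johnson, V. E., Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *J. R. Stat. Soc. B* 72.

Liang, Y., Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

Mukherjee, S. (2016). Estimation in exponential families on permutations. *Ann. Statist.* 44.

Nutz, M. (2022). *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University.

Nutz, M., Wiesel, J. (2022). Entropic optimal transport: convergence of potentials. *Probab. Theory Related Fields* 184.

Rigollet, P., Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.* 356.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Verdinelli, I., Wasserman, L. (1996). Bayes factors, nuisance parameters and imprecise tests. In *Bayesian Statistics 5*.

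Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

---

# Supplemental Material

## Preliminary results

We assume Condition C, write $T=T(\pi)$, and use three known facts.

**(F1)** The minimum in (1) is attained by a unique $Q$. It has the form (2), with $f\in L^1(\gamma)$ and $g\in L^1(\pi)$ unique almost everywhere. Conversely, any coupling of $\pi$ and $\gamma$ of that form is $Q$ (Nutz, 2022, Theorem 4.2, with cost $|x-z|^2/2$; see also Nutz and Wiesel, 2022).

**(F2)** In every dimension, $W_2^2(\nu,N(\theta,\mathbf I))\le2D(\nu\|N(\theta,\mathbf I))$ (Talagrand, 1996).

**(F3)** For $\pi_t=\pi*N(0,t\mathbf I)$, convexity of Fisher information gives $\mathcal J(\pi_t)\le\mathcal J(\pi)$. Also $W_2(\pi,\pi_1)\le\frac12\int_0^1\mathcal J(\pi_t)^{1/2}dt$. This is Theorem 8.3.1 of Ambrosio et al. (2008) for the heat flow, whose velocity field is $-\frac12\nabla\log\pi_t$.

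Joint convexity of $D$, applied to a coupling of the priors, gives
$$\mathcal L(\Pi)\le\tfrac12W_2^2(\pi^S,\Pi).\tag{4}$$

By (2), $T=\int f\,d\gamma$, and the marginal constraints read
$$e^{-f(z)}=\int e^{\ell(x,z)+g(x)}\pi(dx),\qquad e^{-g(x)}=\int e^{\ell(x,z)+f(z)}\gamma(dz).\tag{5}$$
Let $\bar x=EX$ and $\sigma^2=E|X|^2$ for $X\sim\pi$. Jensen's inequality in the first equation gives $f(z)\le\sigma^2/2-\bar x\cdot z$. The second equation therefore defines a continuous version of $g$.

On the support of $\pi$ we have $x\cdot\bar x\ge0$. Using the bound on $f$, and then Jensen's inequality, in the second equation gives
$$-\sigma^2\le g(x)\le|x|^2/2-T\quad\text{on the support of }\pi.\tag{6}$$
If $\pi$ is rotation invariant, uniqueness makes $f$ and $g$ radial.

By (6), $G=g(X)+\sigma^2$ is nonnegative and square integrable. For $t>0$, the inequality $e^{-tG}\le1-tG+t^2G^2/2$ gives $Ee^{-tg(X)}\le e^{t^2EG^2/2}$. Chernoff's bound then yields
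$$\pi^S(A^c)\le e^{-c\sqrt S}\quad\text{for some }c>0.\tag{7}$$

**Lemma 1.** *Let $(\theta,Z)$ be any pair with $Z\sim\gamma^S$, $\theta\sim\Pi'$ and $E|\theta|^2<\infty$. Then*
$$\mathcal E(\Pi)\le D(\Pi'\|\Pi)+I(\theta;Z)+\tfrac12E|\theta|^2-E(\theta\cdot Z).$$

*Proof.* Let $\nu_z$ be the law of $\theta$ given $Z=z$. The Gibbs variational inequality gives
$$\log B_\Pi(z)\ge\int(\theta\cdot z-|\theta|^2/2)\,d\nu_z-D(\nu_z\|\Pi).$$
Average over $z$, and use $ED(\nu_Z\|\Pi)=I(\theta;Z)+D(\Pi'\|\Pi)$. ∎

**Lemma 2.** *Let $(\Pi_S)$ be lossless. Draw $Y\sim M^S$, then draw $\theta$ from the posterior of $\Pi_S$ given $Y$. Let $\Pi_S'$ be the law of $\theta$. Then*
$$D(\Pi_S'\|\Pi_S)+ED\big(\mathrm{law}(Y\mid\theta)\,\|\,N(\theta,\mathbf I)\big)=\mathcal L(\Pi_S).\tag{8}$$
*Let $(U,U')$ be an independent, uniformly chosen pair of distinct indices. In $W_2$, the law of $(\theta_U,\theta_{U'})$ tends to $\pi^2$, and the law of $(\theta_U,Y_U)$ tends to that of $(X,X+\xi)$, where $(X,\xi)\sim\pi\otimes\gamma$.*

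*Proof.* The law of $(\theta,Y)$ and the Bayesian joint law under $\Pi_S$ share the conditional law of $\theta$ given $Y$. Their divergence is therefore $\mathcal L(\Pi_S)$. Expanding it in the other order gives (8).

Apply (F2) conditionally on $\theta$. This gives $\zeta\sim\gamma^S$, independent of $\theta$, with $E|Y-\theta-\zeta|^2\le2\mathcal L(\Pi_S)$. Hence $E|Y_U-\theta_U-\zeta_U|^2\to0$.

Since $(Y_U,Y_{U'})\sim M^2$, the law of $(\theta_U,\theta_{U'})$ convolved with $\gamma^2$ tends to $\pi^2*\gamma^2$ in $W_2$. Dividing characteristic functions and subtracting second moments proves the first limit. The second follows because $\zeta_U\sim\gamma$ is independent of $\theta_U$. ∎

The next lemma is a standard equivalence between forms of chaos (see Hauray and Mischler, 2014).

**Lemma 3.** *If $\Pi_S$ is exchangeable and the law of $(\theta_1,\theta_2)$ tends to $\pi^2$ in $W_2$, then $W_2^2(\Pi_S,\pi^S)=o(S)$.*

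*Proof.* For bounded continuous $\varphi$, the mean of $S^{-1}\sum\varphi(\theta_i)$ tends to $\int\varphi\,d\pi$ and its variance tends to zero. So the empirical distribution $\hat\nu$ of the $\theta_i$ tends weakly to $\pi$ in probability. Projection onto a large ball and uniform integrability of $|\theta_1|^2$ give $EW_2^2(\hat\nu,\pi)\to0$.

The same holds for an independent sample from $\pi^S$. Match the two samples optimally, and list the matched pairs in uniformly random order. By exchangeability, this couples $\Pi_S$ and $\pi^S$ at expected cost $o(S)$. ∎

**Lemma 4.** *If $\int|\theta|^2d\Pi_S=O(S)$ and $\eta=\|M_{\Pi_S}-M^S\|_{TV}$, then $\mathcal L(\Pi_S)=O(S\sqrt\eta)$.*

*Proof.* Let $v=dM_{\Pi_S}/dM^S$, so that $E_{M^S}(1-v)_+=\eta$. On $\{v\ge1/2\}$ we have $-\log v\le2(1-v)_+$, which contributes at most $2\eta$ to the loss.

The complement has probability at most $2\eta$. The density of $M^S$ is at most $(2\pi)^{-kS/2}$, so Jensen's inequality gives $-\log v(y)\le|y|^2+\int|\theta|^2d\Pi_S$. Since $E_{M^S}|Y|^4=O(S^2)$, the Cauchy–Schwarz inequality completes the proof. ∎

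## Proof of Theorem 1

**Hierarchical priors.** The product prior has no loss and has rate $D(\gamma\|M)$. For the upper bound, let $\mathcal U$ be an open weak neighborhood of $\pi$.

By characteristic functions, $\nu_j*\gamma\to M$ weakly implies $\nu_j\to\pi$ weakly. Hence there are $\epsilon>0$ and finitely many continuous functions $|\varphi_j|\le1$ such that every $\nu\notin\mathcal U$ satisfies $|\int\varphi_j\,d(\nu*\gamma-M)|\ge2\epsilon$ for some $j$.

Let $F$ be the event that $|S^{-1}\sum_i\varphi_j(Y_i)-\int\varphi_j\,dM|<\epsilon$ for every $j$. Then $M^S(F)\to1$, and Hoeffding's inequality gives
$$M_{\Pi_S}(F)\le\mu_S(\mathcal U)+e^{-S\epsilon^2/2}.$$
By data processing, $\mathcal L(\Pi_S)\ge-M^S(F)\log M_{\Pi_S}(F)-\log2$. A lossless sequence therefore has $\mu_S(\mathcal U)\ge e^{-o(S)}$. Restricting the mixture to $\mathcal U$ and applying Jensen's inequality gives
$$\mathcal E(\Pi_S)\le o(S)+S\sup_{\nu\in\mathcal U}D(\gamma\|\nu*\gamma).$$

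For each $z$, $B_\nu(z)$ is weakly continuous in $\nu$. If $\nu(|x|<K)>1/2$, then
$$-\log2-K|z|-K^2/2\le\log B_\nu(z)\le|z|^2/2.$$
Dominated convergence shows that $D(\gamma\|\nu*\gamma)$ is weakly continuous at $\pi$. Shrinking $\mathcal U$ proves (a).

**Upper bound for exchangeable priors.** If $\Pi_S$ is exchangeable, so is the law $\Pi_S'$ in Lemma 2. By Lemmas 2 and 3, we can couple $\theta\sim\Pi_S'$ with $X\sim\pi^S$ so that $E|\theta-X|^2=o(S)$.

Given $(\theta,X)$, draw $Z_i\sim Q(\cdot\mid X_i)$ independently. Then $Z\sim\gamma^S$ and $I(\theta;Z)\le I(X;Z)=S\,I(X_1;Z_1)$. By Cauchy–Schwarz, replacing $\theta$ by $X$ changes the last two terms in Lemma 1 by $o(S)$. Together with (8), this gives $\mathcal E(\Pi_S)\le ST+o(S)$.

**The conditioned prior.** We have $1_A\le\exp\{S^{3/4}+\sum g(\theta_i)\}$. By (5),
$$B_{\Pi_S}(y)\le\frac{\exp\{S^{3/4}-\sum_if(y_i)\}}{\pi^S(A)}.\tag{9}$$
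Thus $\mathcal E(\Pi_S)\ge ST-o(S)$. The claims about total variation and loss follow from (7) and Lemma 4.

**The stratified prior.** The vector $(S_1,\dots,S_m)$ is a mode of the multinomial distribution of the counts. Hence $\pi^S(A')\ge(S+1)^{-m}=e^{-o(S)}$.

On $A'$, the empirical distribution function of the $|\theta_i|$ is within $\max_jS_j/S$ of the distribution function of $|X|$. On the support of $\pi$, $g$ is a continuous function of $|x|$ that is bounded below. Truncating $g$ from above shows that $\sum g(\theta_i)\ge-o(S)$ uniformly on $A'$. The argument for (9) again gives $\mathcal E(\Pi_S)\ge ST-o(S)$.

Each $\theta_i$ has law $\pi$, and the density of $(\theta_1,\theta_2)$ relative to $\pi^2$ is at most $S/(S-1)$. So Lemma 3 applies, and (4) gives $\mathcal L(\Pi_S)=o(S)$. ∎

## Proof of Theorem 2

**Upper bound for all priors.** The lower bound in (a) follows from Theorem 1. For the upper bound, let $Y_0=X+\xi$ with $(X,\xi)\sim\pi\otimes\gamma$. Put $\hat x(y)=E(X\mid Y_0=y)$, and let $\hat\pi$ be the law of $\hat x(Y_0)$.

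Construct a Markov chain $Y_0\to X_0\to Z_0$ in which $(\hat x(Y_0),X_0)$ is a $W_2$-optimal coupling of $\hat\pi$ and $\pi$, and $(X_0,Z_0)\sim Q$. Take $(\theta,Y)$ from Lemma 2, and apply this chain independently to each $Y_i$. The resulting pairs $(X_i,Z_i)$ are i.i.d. with law $Q$. So $Z\sim\gamma^S$ and $I(\theta;Z)\le S\,I(X_0;Z_0)$.

Let $b(y)=E(Z_0\mid Y_0=y)$. Since $Y_U\sim M$ for every $S$, we may approximate $b$ in $L^2(M)$ by bounded continuous functions and apply Lemma 2. This gives
$$S^{-1}E(\theta\cdot Z)=E\{\theta_U\cdot b(Y_U)\}\longrightarrow E\{\hat x(Y_0)\cdot Z_0\}\ge E(X_0\cdot Z_0)-\sqrt k\,W_2(\pi,\hat\pi).$$
Also $S^{-1}E|\theta|^2\to\sigma^2$. Lemma 1 and (8) now give
$$\rho_{\rm all}\le T+\sqrt k\,W_2(\pi,\hat\pi).$$

It remains to bound this distance. First, $W_2^2(\pi,\hat\pi)\le E|X-\hat x(Y_0)|^2\le k$. Second, $\hat x(y)-y$ is the gradient of the log density of $M$, so $W_2^2(M,\hat\pi)\le\mathcal J(M)$. With (F3), this gives $W_2(\pi,\hat\pi)\le\frac32\mathcal J(\pi)^{1/2}$ and proves (a).

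**Normal priors.** Under Condition C, a normal prior is $N(0,\tau^2\mathbf I)$. Let $c\in(0,1)$ solve $c^2\tau^2+c=1$. By (F1), $Q(\cdot\mid x)=N(cx,c\mathbf I)$, and $f$ and $g$ are quadratic.

Take $(\theta,Y)$ from Lemma 2 and put $Z=cY+\sqrt{c-c^2}\,\xi$, with $\xi\sim\gamma^S$ independent. Then $Z\sim\gamma^S$, and this transformation sends $N(\theta,\mathbf I)$ to $N(c\theta,c\mathbf I)$. By (2),
$$I(\theta;Z)=ED\big(\mathrm{law}(Z\mid\theta)\,\|\,N(c\theta,c\mathbf I)\big)+\sum_iE\{\ell(\theta_i,Z_i)+g(\theta_i)+f(Z_i)\}.$$
Lemma 1, data processing and (8) give $\mathcal E(\Pi_S)\le\mathcal L(\Pi_S)+ST+S\,Eg(\theta_U)$. By Lemma 2, $Eg(\theta_U)\to0$. Hence $\rho_{\rm all}=T$.

**A perturbation for non-normal priors.** Let $\mathcal H$ be $L^2(\pi)$ in the one-sided case, and its subspace of radial functions otherwise. Define contractions $K_0:\mathcal H\to L^2(\gamma)$ and $K_1:\mathcal H\to L^2(M)$ by
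$$K_0h(z)=E_Q\{h(X)\mid Z=z\},\qquad K_1h(y)=E\{h(X)\mid X+\xi=y\}.$$

**Lemma 5.** *If $\pi$ is not normal, there is $h\in\mathcal H$ with $\int h\,d\pi=0$, $|h|\le1/2$ and $\|K_0h\|>2\|K_1h\|$.*

*Proof.* Suppose not. Both operators preserve constants and means. By scaling and density, $\|K_0h\|\le2\|K_1h\|$ then holds for all $h\in\mathcal H$.

Fix $\epsilon>0$ and let $\psi=1_{\{|z|\le\epsilon\}}$. The functional $K_1h\mapsto\langle K_0h,\psi\rangle$ is well defined and bounded. It is therefore represented by some $\tilde\psi$ in the closure of the range of $K_1$, and $\tilde\psi$ is radial in the rotation-invariant case. It follows that
$$E_Q\{\psi(Z)\mid X=x\}=E\tilde\psi(x+\xi)\quad\text{for }\pi\text{-almost every }x.$$

Put $\Lambda(s)=\int e^{sz_1+f(z)}d\gamma$ and take $x=(s,0,\dots,0)$. For $s$ in a set of positive Lebesgue measure, we obtain
$$\int_{|z|\le\epsilon}e^{sz_1+f(z)}d\gamma=\Lambda(s)\int\tilde\psi(y)e^{sy_1-s^2/2}d\gamma.\tag{10}$$

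The left side and $\Lambda$ are entire functions of $s$, because $f$ is bounded above by an affine function. The last integral is also entire. Indeed, $B_\pi(y)\ge e^{-C(1+|y|)}$ for some $C$, so for every $t>0$,
$$\int|\tilde\psi|e^{t|y|}d\gamma\le\|\tilde\psi\|_{L^2(M)}\Big(\int e^{2t|y|}B_\pi^{-1}d\gamma\Big)^{1/2}<\infty.$$
Thus (10) holds for all complex $s$ and every $\epsilon>0$.

For fixed $s$ and small $\epsilon$, the left side of (10) has positive real part. Hence $\Lambda$ has no complex zeros. Since $|\Lambda(s)|\le e^{C'(1+|s|^2)}$, Hadamard's factorization theorem shows that $\log\Lambda$ is a polynomial of degree at most two.

The probability measure proportional to $e^f\gamma$ therefore has a normal first marginal. Using rotation invariance when $k>1$, it equals $N(\mu,v\mathbf I)$ for some $\mu$ and $v>0$. Then $Q(\cdot\mid x)=N(\mu+vx,v\mathbf I)$, so $\mu+vX+\sqrt v\,\xi\sim\gamma$. Dividing characteristic functions shows that $\pi$ is normal, a contradiction. ∎

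**Construction for non-normal priors.** Take $h$ from Lemma 5, put $v_t=\|K_th\|^2$ for $t=0,1$, and choose $w$ with $v_1<w<v_0/4$. Draw $m=\lceil e^{wS}\rceil$ independent uniform vectors $u^{(j)}\in\{-1,1\}^S$. Define
$$\frac{d\Pi^0}{d\pi^S}(\theta)=\frac1m\sum_{j=1}^m\prod_{i=1}^S\{1+u_i^{(j)}h(\theta_i)\},\qquad
V_t(y)=\frac1m\sum_{j=1}^m\prod_{i=1}^S\{1+u_i^{(j)}K_th(y_i)\}.$$
By the definitions of $K_1$ and $K_0$,
$$\frac{dM_{\Pi^0}}{dM^S}=V_1,\qquad
\int e^{\sum_i\{\ell(\theta_i,y_i)+g(\theta_i)\}}d\Pi^0=e^{-\sum_if(y_i)}V_0(y).\tag{11}$$

Averaging over the signs gives three bounds:
$$\begin{aligned}
E_u\Pi^0(A^c)&=\pi^S(A^c)\le e^{-c\sqrt S},\\
E_u\int(V_1-1)^2dM^S&=\frac{(1+v_1)^S-1}{m}\le e^{-(w-v_1)S},\\
E_u\int V_0^{1/2}d\gamma^S&\le m^{1/2}(1-v_0/8)^S.
\end{aligned}$$
The last uses subadditivity of the square root and the inequality $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$ for $|x|\le1$. By Markov's inequality, some choice of signs makes each quantity at most four times its bound. Fix that choice, and set $\Pi_S=\Pi^0(\cdot\mid A)$.

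The first two bounds give $\|M_{\Pi_S}-M^S\|_{TV}=O(e^{-c\sqrt S})$. Each marginal of $\Pi^0$ is at most $\frac32\pi$, so Lemma 4 gives $\mathcal L(\Pi_S)\to0$.

Arguing as in (9), and using (11) and Jensen's inequality,
$$\begin{aligned}
\mathcal E(\Pi_S)&\ge ST-S^{3/4}+\log\Pi^0(A)-2\log\int V_0^{1/2}d\gamma^S\\
&\ge S(T+v_0/4-w)-o(S).
\end{aligned}$$
Since $w<v_0/4$, this proves (b). ∎

## Rates for moment priors

These calculations give the first three rows of Table 1. Let $\tau\ge1$.

**Hierarchical rate.** Up to a constant free of $\tau$,
$$\tau^{2a}B_\pi(y)=\int|x|^{2r}e^{x\cdot y-(1+\tau^{-2})|x|^2/2}dx,$$
with the integral taken over the support of $\pi$. It lies between its values with $1+\tau^{-2}$ replaced by 2 and by 1. Both have $\gamma$-integrable logarithms, so $D(\gamma\|M)=a\log\tau^2+O(1)$.

**Exchangeable rate.** We have $E|X|^2=2a\tau^2$. Let $\kappa>0$ be the maximum of $E(X\cdot Z)/\tau$ over couplings of $\pi$ and $\gamma$. It does not depend on $\tau$, and $T\ge a\tau^2-\kappa\tau$.

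In a maximizing coupling, replace $Z$ by $\sqrt{1-1/\tau}\,Z+\tau^{-1/2}\xi$, with $\xi\sim\gamma$ independent. The mutual information is then at most $\frac k2\log\tau$. Hence $T\le a\tau^2-\kappa\tau+\kappa+\frac k2\log\tau$.

**Unrestricted rate.** For $r\ge1$, we have $\nabla\log\pi=(2r|x|^{-2}-\tau^{-2})x$ and $E|X|^{-2}=\{2\tau^2(a-1)\}^{-1}$. Therefore
$$\tau^2\mathcal J(\pi)=k+\frac{r(2-k)}{a-1}\le k+2.$$
Theorem 2 gives $0<\rho_{\rm all}-T\le3(k+1)/(2\tau)$.

## Proof of Theorem 3

Put $d=kS$. Under $\pi^S$, $|\theta|^2=2\tau^2G$, where $G$ is gamma with shape $\alpha$ and unit rate. Let $H(x)=x-1-\log x$. For $0<x<1$, Chernoff's bound and Stirling's formula give
$$c_0\alpha^{-1/2}e^{-\alpha H(x)}\le P(G\le x\alpha)\le e^{-\alpha H(x)}\le(ex)^\alpha,\tag{12}$$
with an absolute constant $c_0>0$.

For any fixed $C$ and large $\tau$, it follows that $\Delta(\sqrt{Cd})\le\frac12Cd\{eCk/(2a\tau^2)\}^{aS}$. This tends to zero uniformly in $S$. Thus
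$$R_\delta^2/d\to\infty\quad\text{uniformly in }S.\tag{13}$$

**The displaced prior.** The loss bound in (3) follows from (4). The prior is concentrated on $|\theta|\ge R$, so
$$\log B_\Pi(y)\le|y|^2/2-(R-|y|)_+^2/2.$$
Jensen's inequality gives $\mathcal E\ge\frac12(R-\sqrt d)_+^2-d/2$. Together with $\mathcal E\ge0$, this proves (3). By (13), $\mathcal E^*(\delta)\ge(1-o(1))R_\delta^2/2$.

**Upper bound.** Suppose $\mathcal L(\Pi)\le\delta$ and $\mathcal E(\Pi)=R^2/2$ with $R\ge R_\delta$. The function $\log B_\Pi$ is convex, so $\log B_\Pi(0)\le-R^2/2$ by Jensen's inequality. Also $\log B_\Pi(y)\le R^2/2$ when $|y|=R$.

Convexity along rays gives $\log B_\Pi(y)\le-R^2/2+R|y|$ for $|y|\le R$. On that ball, the density of $M_\Pi$ is therefore at most
$$(2\pi)^{-d/2}e^{-(R-|y|)^2/2}.$$

Fix $\eta\in(0,1)$, and put
$$w=\{d\log(eR^2/d)+2\log(1/\eta)\}^{1/2},\qquad\varphi(y)=\tfrac12(R-w-|y|)_+^2.$$
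Where $\varphi>0$, we have $(R-|y|)^2/2\ge\varphi+w^2/2$. The volume of the ball, multiplied by $(2\pi)^{-d/2}$, is at most $(eR^2/d)^{d/2}$. Hence $\int e^\varphi dM_\Pi\le1+\eta$.

The Gibbs variational inequality now gives $\int\varphi\,dM^S\le\delta+\eta$. Write $Y=\theta+\xi$ with $(\theta,\xi)\sim\pi^S\otimes\gamma^S$. Using $|Y|\le|\theta|+|\xi|$, $E|\xi|\le\sqrt d$ and Jensen's inequality, we obtain
$$\Delta(R-w-\sqrt d)\le\delta+\eta.$$

Since $\Delta(tR_\delta)\ge t^2\delta$ for $t\ge1$, this implies $R-w-\sqrt d\le\sqrt{1+\eta/\delta}\,R_\delta$. By (13), $w+\sqrt d=o(R)$ uniformly in $S$ and $\Pi$. Letting $\eta\to0$ proves that $\mathcal E^*(\delta)\sim R_\delta^2/2$ uniformly in $S$.

**Fixed $S$.** For each $t>0$, $\Delta(t\tau)$ is a positive multiple of $\tau^2$, so $R_\delta=o(\tau)$. For $R=o(\tau)$,
$$\Delta(R)=\int_0^R(R-s)P(|\theta|\le s)\,ds\sim\int_0^R\frac{(R-s)s^{2\alpha}}{(2\tau^2)^\alpha\Gamma(\alpha+1)}ds=\frac{(R^2/2)^{\alpha+1}}{(2\alpha+1)\Gamma(\alpha+2)\tau^{2\alpha}}.$$
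Setting this equal to $\delta$ proves (a).

**Growing $S$.** At $R^2/2=x\alpha\tau^2$ we have $\Delta(R)=\tau^2E(\sqrt{x\alpha}-\sqrt G)_+^2$. If $0<x<x_\beta$, then (12) bounds this by $\tau^2\alpha e^{-\alpha H(x)}$, which tends to zero.

If $x>x_\beta$, choose $x'\in(x_\beta,x)$, with $x'<1$ when $\beta<\infty$. Then
$$\Delta(R)\ge\tau^2\alpha(\sqrt x-\sqrt{x'})^2P(G\le x'\alpha)\to\infty.$$
For $\beta<\infty$ this follows from (12) and $\beta H(x')<1$. For $\beta=\infty$ it follows from Markov's inequality, since $x'>1$. Hence $R_\delta^2/(2\alpha\tau^2)\to x_\beta$, which proves (b). ∎
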